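# A Short Proof of Convergence for Successor Feature Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A successor feature set records the discounted feature predictions of every policy in an MDP, POMDP, or predictive state representation (PSR). Brantley, Mehri, and Gordon (2021) showed that its Bellman backup is a contraction in a Hausdorff metric, so that dynamic programming converges geometrically to a unique fixed point. We give a shorter and more elementary proof, with the same models, metric, and modulus. The theorem follows from one set inclusion, which says that an average of vectors in a ball stays in that ball. The proof needs no duality, no optimization over extreme points, no completeness theorem for spaces of sets, and no fixed-point theorem.

## 1 Introduction

We give a new proof of the convergence theorem for *successor feature sets* (Brantley, Mehri, and Gordon 2021). These sets extend successor features (Dayan 1993; Barreto et al. 2017) from one policy to all policies. The theorem guarantees that the infinite-horizon set exists and that repeated backups compute it.

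Roughly, the difficulty is that a backup chooses a separate matrix after each observation. Each choice can carry its own error, and the errors are added together. The original proof controls this sum by passing to dual norms, relaxing the resulting optimization problem twice, and solving the relaxation. We instead apply the sum to a state, which turns it into an average of errors.

Written as an inclusion between sets, this observation does two jobs. It gives the contraction, with the union over actions and the convex hull handled in the same line. It also shows that a large ball is mapped into itself, and the backups of that ball shrink to the fixed point.

In summary, our contribution is the proof in Section 3. We also check that its hypotheses on the state set cannot be dropped. The supplementary material verifies these hypotheses for minimal PSRs and interprets the sets in terms of policies; the convergence proof does not depend on it.

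## 2 Background and Notation

### 2.1 MDPs, POMDPs, and PSRs

There are finitely many actions $a$ and observations $o$. A model has transition operators $T_{ao}\in\mathbb R^{k\times k}$, feature matrices $F_a\in\mathbb R^{d\times k}$, and a discount $\gamma\in[0,1)$. Its *valid states* form a bounded set $S$ that spans $\mathbb R^k$. For each $q\in S$ and each $a$, we can write

$$T_{ao}q=p_o\,q'_o,\qquad q'_o\in S,\quad p_o\ge 0,\quad \sum_o p_o=1. \tag{1}$$

Taking action $a$ in state $q$ yields the features $F_aq$. Then, with probability $p_o$, we observe $o$ and move to $q'_o$.

In a POMDP, $S$ is the probability simplex and (1) is Bayes' rule, with $q'_o$ arbitrary when $p_o=0$. An MDP is the case where the observation reveals the next state.

For PSRs, our assumptions follow from those used by Brantley et al. They take $\bar S=\operatorname{conv}(S\cup -S)$ as the unit ball of a norm, so $S$ is bounded and spanning. They also use that $T_{ao}q$ is a nonnegative multiple of a valid state, and that the normalization vector $u$ satisfies $u^Tq=1$ on $S$. The multiple is therefore the observation probability $u^TT_{ao}q$, which gives (1).

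### 2.2 Bellman Equations

Operations on sets act elementwise, and sums of sets are Minkowski sums. The *Bellman backup* of $X\subseteq\mathbb R^{d\times k}$ is

$$\mathcal BX=\operatorname{conv}\bigcup_a\Big[F_a+\gamma\sum_o XT_{ao}\Big].$$

The backup is monotone: $X\subseteq Y$ implies $\mathcal BX\subseteq\mathcal BY$. It sends nonempty compact sets to nonempty compact convex sets, since in finite dimension each operation in the formula preserves compactness.

The horizon-$H$ successor feature set is $\Phi^{(H)}=\mathcal B^H\{0\}$. Its elements are the matrices that map a start state to the expected discounted features of an $H$-step policy (Supplement B).

## 3 Convergence of Dynamic Programming

### 3.1 Norms

Fix any norm $|\cdot|$ on $\mathbb R^d$. For $d\times k$ matrices, define

$$\|M\|=\sup_{q\in S}|Mq|,\qquad U=\{M:\|M\|\le1\}.$$

This is a norm because $S$ is bounded and spanning, so $U$ is compact and convex. Since $q\mapsto|Mq|$ is convex and even, the supremum is unchanged if we replace $S$ by $\bar S$. Thus $\|\cdot\|$ is exactly the operator norm used by Brantley et al.

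The Hausdorff distance $h(X,Y)$ between nonempty compact sets is the least $\epsilon\ge0$ such that

$$X\subseteq Y+\epsilon U\quad\text{and}\quad Y\subseteq X+\epsilon U.$$

We will prove the following.

**Theorem** (Brantley, Mehri, and Gordon 2021). *For all nonempty compact $X,Y\subseteq\mathbb R^{d\times k}$,*

$$h(\mathcal BX,\mathcal BY)\le\gamma\,h(X,Y). \tag{2}$$

*Exactly one nonempty compact set $\Phi$ satisfies $\mathcal B\Phi=\Phi$. For every nonempty compact $X$ and every $H\ge1$,*

$$h(\mathcal B^HX,\Phi)\le\gamma^H h(X,\Phi). \tag{3}$$

### 3.2 Convergence: key step

For every action $a$, we claim that

$$\sum_o UT_{ao}\subseteq U. \tag{4}$$

Take $E_o\in U$ for each $o$, and take $q\in S$. By (1),

$$\Big|\sum_o E_oT_{ao}q\Big|=\Big|\sum_o p_o\,E_oq'_o\Big|\le\sum_o p_o=1,$$

which proves (4).

### 3.3 Convergence: rest of the proof

**Contraction.** Suppose $X\subseteq Y+\epsilon U$. By (4), for every $a$,

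$$F_a+\gamma\sum_o XT_{ao}\;\subseteq\;F_a+\gamma\sum_o YT_{ao}+\gamma\epsilon\sum_o UT_{ao}\;\subseteq\;\mathcal BY+\gamma\epsilon U.$$

The last set is convex and does not depend on $a$, so it contains $\mathcal BX$. That is,

$$X\subseteq Y+\epsilon U\quad\Longrightarrow\quad\mathcal BX\subseteq\mathcal BY+\gamma\epsilon U. \tag{5}$$

Applying (5) in both directions gives (2).

**Existence.** Let $R=\max_a\|F_a\|/(1-\gamma)$. By (4) again,

$$\mathcal B(RU)\subseteq(1-\gamma)RU+\gamma RU=RU.$$

So the nonempty compact sets $K_H=\mathcal B^H(RU)$ decrease, and their intersection $\Phi$ is nonempty and compact. Monotonicity gives $\mathcal B\Phi\subseteq\bigcap_HK_{H+1}=\Phi$.

For the reverse inclusion, fix $\epsilon>0$. The compact sets $\{M\in K_H:\operatorname{dist}(M,\Phi)\ge\epsilon\}$ decrease and have empty intersection, so one of them is empty. For that $H$ we have $K_H\subseteq\Phi+\epsilon U$, and (5) gives

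$$\Phi\subseteq\mathcal BK_H\subseteq\mathcal B\Phi+\gamma\epsilon U.$$

Since $\epsilon$ is arbitrary and $\mathcal B\Phi$ is closed, $\Phi\subseteq\mathcal B\Phi$.

**Rate and uniqueness.** Iterating (2) with $Y=\Phi$ gives (3). If $X$ is also a fixed point, then (2) reads $h(X,\Phi)\le\gamma h(X,\Phi)$, so $X=\Phi$. ∎

## 4 Special Cases

For the usual initialization $X=\{0\}$, the inclusion $\Phi\subseteq RU$ makes the error bound explicit:

$$h(\Phi^{(H)},\Phi)\le\frac{\gamma^H}{1-\gamma}\max_a\|F_a\|. \tag{6}$$

The modulus $\gamma$ cannot be improved. With one state, one action, one observation, and zero features, the backup sends $\{x\}$ to $\{\gamma x\}$.

Both conditions on $S$ are needed. Consider a PSR with one action, one observation, and

$$\gamma=\tfrac12,\qquad T=\operatorname{diag}(1,2),\qquad u=(1,0)^T,\qquad F=(0,1),\qquad q_1=(1,c)^T.$$

Its reachable states $(1,2^tc)^T$, $t\ge0$, satisfy (1). They are spanning but unbounded if $c=1$, and bounded but not spanning if $c=0$. The backup is

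$$\mathcal BX=\operatorname{conv}\{(x/2,\;y+1):(x,y)\in X\}.$$

It raises the largest second coordinate by $1$, so it has no nonempty compact fixed point.

Brantley et al. state that every PSR has a norm with unit ball $\bar S$. The example shows that this must be read as a hypothesis when the state has redundant coordinates. It holds automatically for PSRs of minimal dimension, after taking the closure of $\bar S$ (Supplement A).

## 5 Related Work

The closest work is the proof in the supplement of Brantley, Mehri, and Gordon (2021), which is the only earlier proof of this theorem that we know. The theorem, the choice of norm, and the decision to isolate the sum over observations are theirs. The two arguments compare as follows.

| Task | Original proof | This proof |
|---|---|---|
| Sum over observations | Dual norms, reduction to extreme points, two relaxations, Hölder's inequality, and an optimal dual vector | One triangle inequality |
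| Two general sets | Distance to $\{0\}$ first, then the argument repeated under a sup–inf | Inclusion (5) |
| Union and convex hull | A separate argument matching convex combinations | Already part of (5) |
| Fixed point | Completeness of the space of compact sets, and Banach's theorem | A decreasing intersection of compact sets |

Our ingredients are classical. The averaging in (4) is the vector form of the usual contraction estimate for belief-state value iteration (see Hauskrecht 2000). Implication (5) is a set version of Blackwell's (1965) monotonicity and discounting conditions, with a ball in place of a constant function. Shrinking a large set to a fixed point is the method of Abreu, Pearce, and Stacchetti (1990) for repeated games. It is also a standard construction of the attractors of Hutchinson (1981); see Falconer (1990, Chapter 9).

Several papers analyze other backups on sets. Kamble, Loiseau, and Walrand (2016) prove a one-sided estimate analogous to (5) for Pareto frontiers in repeated games. Li et al. (2022) prove Hausdorff contraction for MDPs with uncertain parameters. Both papers obtain their fixed points from completeness and Banach's theorem. Feinstein et al. (2026) treat multi-objective MDPs using an invariant ball like ours and Tarski's theorem, and identify the set of value functions as a greatest fixed point. None of these treats the PSR backup.

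Barrett and Narayanan (2008) analyze convex hull value iteration for MDPs by reducing it to scalar value iteration for each reward. That reduction alone does not give (2), because it sees only the projections $Xq$. For example, let $d=1$, $k=2$, and let $S$ be the simplex. The square $[0,1]^2$ and its diagonal $\{(t,t):0\le t\le1\}$ both project to $[0,1]$ at every state, yet their Hausdorff distance is $1/2$.

## 6 Conclusion

The convergence theorem for successor feature sets follows from the inclusion $\sum_oUT_{ao}\subseteq U$. Applied to the error between two sets, it gives the contraction. Applied to a large ball, it gives a decreasing sequence whose intersection is the fixed point. The dynamics enter only through (1), so one argument covers MDPs, POMDPs, and PSRs.

## References

Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58(5): 1041–1063.

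Barreto, A.; Dabney, W.; Munos, R.; Hunt, J. J.; Schaul, T.; van Hasselt, H.; and Silver, D. 2017. Successor features for transfer in reinforcement learning. In *NeurIPS*.

Barrett, L.; and Narayanan, S. 2008. Learning all optimal policies with multiple criteria. In *ICML*.

Blackwell, D. 1965. Discounted dynamic programming. *Annals of Mathematical Statistics* 36(1): 226–235.

Brantley, K.; Mehri, S.; and Gordon, G. J. 2021. Successor feature sets: Generalizing successor representations across policies. In *AAAI*. arXiv:2103.02650.

Dayan, P. 1993. Improving generalization for temporal difference learning: The successor representation. *Neural Computation* 5(4): 613–624.

Falconer, K. 1990. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley.

Feinstein, Z.; Kováčová, G.; Neufeld, A.; and Rudloff, B. 2026. Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663.

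Hauskrecht, M. 2000. Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 13: 33–94.

Hutchinson, J. E. 1981. Fractals and self similarity. *Indiana University Mathematics Journal* 30(5): 713–747.

Jaeger, H. 2000. Observable operator models for discrete stochastic time series. *Neural Computation* 12(6): 1371–1398.

Kamble, V.; Loiseau, P.; and Walrand, J. 2016. An approximate dynamic programming approach to repeated games with vector losses. arXiv:1603.04981.

Li, S. H. Q.; Adjé, A.; Garoche, P.-L.; and Açıkmeşe, B. 2022. Set-based value operators for non-stationary Markovian environments. arXiv:2207.07271.

## Supplementary material

### A Valid states for PSRs

Here we check that every PSR of minimal dimension meets the assumptions of Section 2.1. The argument is the standard reduction of a linear representation (compare Jaeger 2000).

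For a sequence $w=(a_1,o_1,\ldots,a_\ell,o_\ell)$, write $T_w=T_{a_\ell o_\ell}\cdots T_{a_1o_1}$, with $T_w=I$ when $w$ is empty. In a PSR, $u^TT_wq_1$ is the probability of seeing the observations of $w$ when taking its actions. Suppose $k$ is the smallest dimension in which these probabilities can be represented. Let

$$S=\{T_wq_1/(u^TT_wq_1):u^TT_wq_1>0\},\qquad N=\{x:u^TT_wx=0\text{ for all }w\}.$$

The subspace $N$ is invariant under each $T_{ao}$ and is annihilated by $u^T$. Passing to $\mathbb R^k/N$ therefore preserves all probabilities, and minimality forces $N=\{0\}$. Hence some $k$ of the functionals $u^TT_w$ form a coordinate system. On $S$ their values are conditional probabilities, so $S$ is bounded.

For $q\in S$, the numbers $p_o=u^TT_{ao}q$ form a probability distribution. If $p_o>0$, then $T_{ao}q/p_o\in S$. If $p_o=0$, every continuation also has probability zero, so $T_{ao}q\in N=\{0\}$. This proves (1).

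Finally, the span of $S$ contains $q_1$ and, by (1), is invariant under each $T_{ao}$. Restricting to it preserves all probabilities, so by minimality it equals $\mathbb R^k$.

### B Successor feature matrices

Here we confirm that $\Phi^{(H)}$ and $\Phi$ consist of exactly the achievable matrices. The recursion and the matching policy below follow Brantley et al., with the latter written for matrices instead of vectors. A policy chooses each action, possibly at random, from the preceding actions and observations.

**Finite horizon.** A deterministic $H$-step policy $\pi$ consists of a first action $a$ and an $(H-1)$-step policy $\pi(o)$ for each $o$. We show by induction that its expected discounted features from $q\in S$ have the form $A^\pi q$. For $H=0$, take $A^\pi=0$. For $H\ge1$, by (1) the expected discounted features are

$$F_aq+\gamma\sum_op_oA^{\pi(o)}q'_o=\Big(F_a+\gamma\sum_oA^{\pi(o)}T_{ao}\Big)q.$$

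So the set $D_H$ of these matrices equals $\bigcup_a[F_a+\gamma\sum_oD_{H-1}T_{ao}]$.

Randomized policies are mixtures of deterministic ones, since their random choices can be drawn in advance. Their matrices therefore form $\operatorname{conv}D_H$. Convex hulls commute with linear images and Minkowski sums, so $\operatorname{conv}D_H=\mathcal B(\operatorname{conv}D_{H-1})=\mathcal B^H\{0\}$.

**Infinite horizon.** Given an infinite-horizon policy $\pi$, let $A_H\in\Phi^{(H)}$ be the matrix of its first $H$ steps. Since $\|A_{H+1}-A_H\|\le\gamma^H\max_a\|F_a\|$, these matrices converge to a limit $A^\pi$. By (6) and the closedness of $\Phi$, we have $A^\pi\in\Phi$.

Conversely, $\Phi=\mathcal B\Phi$ is convex, so for each $M\in\Phi$ we can fix a decomposition

$$M=\sum_a\lambda_a(M)\Big[F_a+\gamma\sum_oG_{ao}(M)\,T_{ao}\Big],$$

where $\lambda(M)$ is a distribution over actions and each $G_{ao}(M)\in\Phi$. Starting from any $M_1\in\Phi$, let $\pi$ draw $a_t$ from $\lambda(M_t)$, observe $o_t$, and set $M_{t+1}=G_{a_to_t}(M_t)$.

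By (1), $M_tq_t$ is the conditional expectation of $F_{a_t}q_t+\gamma M_{t+1}q_{t+1}$ given the history before step $t$. Hence, for every $q_1\in S$,

$$M_1q_1=\mathbb E_\pi\Big[\sum_{t=1}^H\gamma^{t-1}F_{a_t}q_t\Big]+\gamma^H\,\mathbb E_\pi[M_{H+1}q_{H+1}].$$

The last term has norm at most $\gamma^HR$. Letting $H\to\infty$ gives $M_1q_1=A^\pi q_1$. Since $S$ spans $\mathbb R^k$, we conclude that $M_1=A^\pi$.
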